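# Matrix Sketching with Few Changes to the Spectrum

Claude

*Autonomous unpublished manuscript*

## Abstract

Iterative matrix sketches make room for new rows by changing singular values. Frequent Directions changes all $\ell$ of them and has covariance error at most $1/\ell$. Desai, Ghashami, and Phillips proposed changing fewer. Their $\alpha$-FD changes $s=\alpha\ell$ values and has error at most $1/s$. Their SpaceSaving Directions changes two and was claimed to have error $O(1/\ell)$. We show that the latter can have error arbitrarily close to $1$, and then determine how far this approach can go.

We consider deterministic rules that see only singular values (present and past), act only when the sketch reaches rank $\ell$, and then change at most $s$ of them. For $s\ge2$, the best worst-case covariance error of such a rule is of order
$$\frac1{s+(s\ell)^{1/3}},$$
up to a factor $O(\log^3\ell)$, and up to a constant factor when $s\ge\sqrt\ell$. Within this class, $\alpha$-FD is therefore optimal up to a constant for $\alpha\ge1/\sqrt\ell$, and the best error with two changes is $\ell^{-1/3+o(1)}$.

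## 1 Introduction

A matrix sketch replaces a tall matrix $A$, received one row at a time, by a small matrix $B$ with $B^TB\approx A^TA$. Some of the most accurate sketches share one design. They append rows to $B$ until space runs out, compute an SVD, and alter the singular values so that at least one becomes zero.

The incremental SVD (iSVD) deletes only the smallest singular value. It works well on many data sets but has no worst-case guarantee. Frequent Directions (FD) [9, 6] lowers every singular value, which yields a guarantee but also erodes the important directions. Desai, Ghashami, and Phillips [4] treated the alteration as an interchangeable subroutine, ReduceRank, and found experimentally that leaving most singular values alone improves accuracy.

This raises the question studied here. If ReduceRank may change only $s$ singular values, how small can its worst-case error be?

### 1.1 Notation and Model

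The rows $a_1,\dots,a_n$ of $A$ are written as column vectors in $\mathbb R^d$. The *mass* of a set of rows is the sum of their squared norms. We work with the Gram matrix $G=B^TB$, whose eigenvalues are the squared singular values of $B$. Arithmetic is exact.

**Rules.** Fix $\ell\ge2$ and $1\le s\le\ell$. Start with $G_0=0$, and on row $t$ form $C_t=G_{t-1}+a_ta_t^T$. If $C_t$ has rank less than $\ell$, put $G_t=C_t$. Otherwise a *reduction* takes place:
$$C_t=\sum_{j=1}^\ell\lambda_jv_jv_j^T\quad(\lambda_1\ge\dots\ge\lambda_\ell>0),\qquad G_t=\sum_{j=1}^\ell\lambda_j'v_jv_j^T .$$
An *$s$-rule* chooses the values $\lambda_j'\ge0$ as a deterministic function of the spectra of $C_1,\dots,C_t$. At least one $\lambda'_j$ must be zero, and $\lambda_j'\ne\lambda_j$ for at most $s$ indices. The output is $B^TB=G_n$.

A rule may increase eigenvalues, and its time and memory are unlimited. From consecutive spectra it can recover the length of the component of $a_t$ in each eigenspace of $G_{t-1}$, because
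$$\det(zI-C_t)/\det(zI-G_{t-1})=1-a_t^T(zI-G_{t-1})^{-1}a_t .$$

**Error measure.** As in [4], let
$$\textsf{cov-err}(A,B)=\|A^TA-B^TB\|_2/\|A\|_F^2 .$$
Let $\varepsilon(s,\ell)$ be the infimum, over $s$-rules, of the worst-case cov-err. Our bounds hold however eigenvectors are chosen for repeated eigenvalues. We often use the identity
$$A^TA-B^TB=\sum_t(C_t-G_t).\tag{1}$$

### 1.2 Frequent Items and Intuition

When the rows are multiples of coordinate vectors, the eigenvalues are counters and FD becomes the Misra–Gries algorithm [13]. SpaceSaving [12, 2] obtains error at most $1/(\ell-1)$ by transferring the smallest old counter to the new item. On such streams, in the absence of ties, this is a 2-rule. It is natural to expect that two changes also suffice for matrices.

The obstacle is that a new direction can be spread across many eigenvectors. A rule can then keep track of a direction only by giving it a distinctive eigenvalue. It cannot inflate an eigenvalue by much more than its error allowance $h$. By raising one eigenvalue through the range up to $h$, the stream can secretly replace any one of the directions stored there.

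The rule must then start again, storing at most $s$ directions per reduction. For the next $w$ reductions, the stream adds mass $w$ to each direction the rule stores. Whatever the rule discards, one fixed direction loses mass about $w$, while the stream has spent about $h+sw^2$. Balancing these quantities gives the cube root.

### 1.3 Contributions

- **A lower bound.** Every $s$-rule has worst-case error $\Omega\big(1/(s+(s\ell)^{1/3})\big)$. If the rule never overestimates, meaning that $B^TB\preceq A^TA$ on every stream, the bound is $\Omega(1/s)$ (Theorem 3.5).
- **A nearly matching rule.** For $s\ge2$, some $s$-rule has error $O\big(\log^3\ell/(s\ell)^{1/3}\big)$ on every stream (Theorem 4.4). For small $s$, deliberate overestimation therefore beats $\alpha$-FD by a polynomial factor.
- **A correction.** The error bounds stated for SpaceSaving Directions in [4] are false (Proposition 2.1), and no 2-rule attains the stated covariance bound for large $\ell$. We recover that bound, up to a constant, on stretches of sufficiently light rows (Proposition 5.1).

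## 2 Known Rules and Bounds

| Rule | Changes | Worst-case cov-err | Source |
|---|---|---|---|
| FD | $\ell$ | $\le1/\ell$ | [9, 6] |
| $\alpha$-FD | $s=\alpha\ell$ | $\le1/s$ | [4] |
| SpaceSaving Directions, $\ell\ge3$ | $2$ | arbitrarily close to $1$ | Proposition 2.1 |
| Any $s$-rule that never overestimates | $s$ | $\Omega(1/s)$ | Theorem 3.5 |
| Any $s$-rule | $s$ | $\Omega\big(1/(s+(s\ell)^{1/3})\big)$ | Theorem 3.5 |
| Rule of Section 4 | $s\ge2$ | $O\big(\log^3\ell/(s\ell)^{1/3}\big)$ | Theorem 4.4 |

*Table 1: Bounds for iterative sketches with $\ell$ rows.*

**Parameterized FD.** The rule $\alpha$-FD subtracts $\lambda_\ell$ from the smallest $s=\alpha\ell$ eigenvalues. It satisfies $0\preceq A^TA-B^TB\preceq(\|A\|_F^2/s)I$ [4, Section 3.1]. The cases $s=1$ and $s=\ell$ are iSVD and FD.

**Later work and lower bounds.** Robust FD [11] improves the constant in the FD bound by adding a multiple of the identity, and Huang [7] gives faster randomized sketches. The lower bounds in [15, 6, 8] concern space, so they do not separate rules with the same $\ell$. Woodruff and Zhou [16] limit changes to the output subspace, which is a different resource. We know of no earlier lower bound in terms of $s$.

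**Tools from elsewhere.** Forcing one item to be evicted repeatedly is the classical adversary strategy for paging [14]. Our upper bound uses the monotonicity of resolvents, which underlies Löwner's theory [10] and the barrier method of Batson, Spielman, and Srivastava [1]. It also uses a damping function in the manner of Carleman [3].

**SpaceSaving Directions.** This rule (SSD) sets $\lambda'_{\ell-1}=0$ and $\lambda'_\ell=\lambda_\ell+\lambda_{\ell-1}$. The theorem about it in [4, Section 3.1 and Appendix B] asserts, in particular, that $\textsf{cov-err}\le2/(\ell-1)$. It also bounds the projection error, which is the squared residual of $A$ outside the top $k$ directions of $B$, divided by the best rank-$k$ squared residual.

**Proposition 2.1.** *Let $\ell\ge3$. There is a stream of $2(\ell-1)$ rows, with squared norms in $[1,3)$, on which SSD has $\textsf{cov-err}>1/2$. On continuations of this stream, the covariance error tends to $1$ and the projection error tends to infinity for every $1\le k<\ell$.*

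*Proof.* Put $m=\ell-1$. Choose $q$ slightly above $2^{1/m}$, so that $2<q^m<1+q<3$. Let $\gamma=q^m-1\in(1,q)$. Take orthonormal vectors $e_0,\dots,e_{m-1},x$. Feed the rows $q^{j/2}e_j$, of total mass $W_0=\gamma/(q-1)$. Then feed $(\gamma q^i)^{1/2}x$ for $i=0,\dots,N-1$.

Suppose that before the row with index $i$, the sketch has eigenvalues $q^i,\dots,q^{i+m-1}$ on the vectors $e_j$. The new eigenvalue $\gamma q^i$ is the second smallest. So SSD deletes $x$ and replaces $q^i$ by $(1+\gamma)q^i=q^{i+m}$, which continues the induction.

At the end, $Bx=0$, $\|Ax\|^2=(q^N-1)W_0$, and $\|A\|_F^2=q^NW_0$. Hence $\textsf{cov-err}\ge1-q^{-N}$. The best rank-$k$ squared residual is at most $W_0$, so the projection error is at least $q^N-1$. Take $N=m$ for the first claim and $N\to\infty$ for the second. ∎

## 3 A Lower Bound for Every Rule

Fix an $s$-rule and an integer $w\ge12$ with $sw^2\le\ell$. Put
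$$h=sw^2,\qquad R=\lfloor\ell/h\rfloor,\qquad\eta=1/\ell .$$
We first build a reference stream by playing against the rule. We then rotate its rows, without changing anything the rule sees, so that many losses fall on one direction.

### 3.1 Hidden Rotations

Call a sequence of unit vectors $x_1,\dots,x_n$ a *route* if $x_{t+1}=T_tx_t$, where $T_t$ is orthogonal and commutes with $G_t$. Its *score* is $\sum_tx_t^T(C_t-G_t)x_t$.

**Lemma 3.1.** *Suppose the $\ell$ positive eigenvalues are distinct at every reduction on $A$. For every route there is a stream $A'$, with the same row norms as $A$, whose sketch $B'$ has $\|A'x_1\|^2-\|B'x_1\|^2$ equal to the score.*

*Proof.* Set $O_1=I$, $O_{t+1}=O_tT_t^T$, and $a_t'=O_ta_t$. Then $O_tx_t=x_1$ for all $t$.

Assume $G'_{t-1}=O_tG_{t-1}O_t^T$ and that the two runs have had the same spectra so far. Then $C_t'=O_tC_tO_t^T$, so the rule makes the same choice in both runs. Distinct eigenvalues determine the matrices $v_jv_j^T$, and hence
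$$G'_t=O_tG_tO_t^T=O_{t+1}G_tO_{t+1}^T .$$
By induction, $x_1^T(C_t'-G_t')x_1=x_t^T(C_t-G_t)x_t$ for all $t$. Now apply (1). ∎

### 3.2 The Reference Stream

The *level* of an eigenvector is its eigenvalue. To *raise* a unit eigenvector $v$ by $b$ is to feed the row $\sqrt b\,v$. A *fresh* vector is a unit vector orthogonal to all earlier rows.

Between the operations below, $G$ has rank $\ell-1$. Its range is the orthogonal sum of two parts:

- a subspace $P$, the *pool*, on which $G$ is a scalar $\beta\in[1,2]$;
- the span of orthonormal *parked* eigenvectors, each of level at least $w$.

Begin with $\ell-1$ orthonormal rows, which span the pool. Then play $R$ rounds, each consisting of one sweep followed by $w$ steps.

**Sweep.** Choose a unit vector $y\in P$ and replace $P$ by $P\cap y^\perp$. Raise $y$ to level $h$ in stages, stopping at every parked level on the way. Then park $y$.

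**Step.** Let $m=\dim P$.

1. Raise the parked vectors, by at most $1$ in total, so that their levels are distinct.

2. Take a fresh $u$. Choose an orthonormal basis $z_0,\dots,z_m$ of $P\oplus\mathbb Ru$ with $\langle z_j,u\rangle=1/\sqrt{m+1}$, and distinct numbers $\mu_j\in(\beta,\beta+\eta)$. Put
$$M=\sum_j\mu_jz_jz_j^T,\qquad a=Mu/\sqrt{u^TMu}.$$
The matrix $M-aa^T$ annihilates $u$, and for $z\in P$,
$$z^T(M-aa^T)z=\min_\xi\,(z+\xi u)^TM(z+\xi u)\ge\beta\|z\|^2 .$$
We can therefore feed rows from $P$ that turn the pool block of $G$ into $M-aa^T$. Do so, and then feed $a$. This causes a reduction with distinct eigenvalues, whose eigenvectors are the $z_j$ and the parked vectors.

3. Call an eigenvector *touched* if the rule changes its level, and *evicted* if the new level is zero. Evicted vectors are never used again. Raise every other touched vector by $w$, and park it if it is not already parked. Raise the untouched $z_j$ to level $\beta+\eta$. For each evicted vector beyond the first, insert a fresh vector at level $\beta+\eta$. These fresh vectors and the untouched $z_j$ span the new pool.

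Only the row $a$ in part 2 causes a reduction.

**Size of the stream.** There are $Rw\le\ell/12$ steps, so $\beta$ stays below $2$. The pool loses one dimension per sweep and at most $s-1$ per step, hence at most $Rws\le\ell/12$ in total. Thus $m+1\ge11\ell/12$, whereas $s\le\ell/144$. Each step uses at most $s$ fresh vectors, so dimension $d=2\ell$ suffices.

Creating $M$ and leveling the untouched $z_j$ together cost mass at most $(m+1)(\beta+\eta)-m\beta\le3$. A step therefore costs at most $1+3+(s-1)w\le sw$. A round costs at most $2h$, and
$$\|A\|_F^2\le\ell+2Rh\le3\ell.\tag{2}$$

Call a parked vector *high* if its level exceeds $h$ at the start of some round.

**Lemma 3.2.** *Either some prefix of the reference stream has $\|Bv\|^2-\|Av\|^2\ge h/2$ for a unit vector $v$, or there are at most $5R$ high vectors.*

*Proof.* The vectors that are ever parked or evicted form an orthonormal system, which contains every touched vector. By (1), for a parked $v$ the quantity $\|Bv\|^2-\|Av\|^2$ is the net amount that the rule has added to its level.

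Suppose this is always less than $h/2$. A vector has level at most $2$ when it is first swept or touched. So the stream must have raised each high vector by at least $h/2-2\ge2h/5$. The rounds have total mass at most $2Rh$, which allows at most $5R$ high vectors. ∎

### 3.3 Routing One Direction

The route is chosen with knowledge of the whole reference stream. Its current vector $x$ is *inside* if $x\in P$. Otherwise it has the form
$$x=\tfrac12v+\tfrac{\sqrt3}2z\tag{3}$$
with unit vectors $v$ and $z\in P$. We say that $x$ *carries* $v$ if $v$ is parked, and that $x$ is *outside* if $v\in\ker G$. The part in the pool gives us the freedom to avoid unwanted touched vectors exactly.

**Lemma 3.3.** *If there are at most $5R$ high vectors, some route has score at least $Rw/8$.*

*Proof.* We first describe the available moves. Orthogonal maps of the pool and of the kernel commute with $G$. So does the exchange of two orthonormal eigenvectors of equal level.

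*Moves in a sweep.* An inside vector can stay inside by moving into $P\cap y^\perp$. It can instead take the form (3) with $v=y$ and $z\perp y$. It may then keep $y$, or exchange $y$ for any parked vector of level at most $h$ when their levels coincide.

*Moves in a step.* Let $U$ be the span of the untouched $z_j$. Then $\dim U\ge2$, and the projection of $u$ on $U$ has squared length at least $1-s/(m+1)\ge1/3$. As $z$ ranges over unit vectors of $U$, the product $\langle z,u\rangle$ therefore takes every value in $[-1/\sqrt3,1/\sqrt3]$.

Suppose $x$ is inside or outside, and let $\gamma\in\{0,\frac12\}$ be the length of its kernel component. We can find a unit vector $x^*$ with $\langle x^*,u\rangle=\gamma$ in either of two forms:

- $x^*\in U$;
- $x^*=\frac12z_j+\frac{\sqrt3}2z$ with $z\in U$, for any prescribed touched $z_j$.

The second form is possible because $|\gamma-\frac12\langle z_j,u\rangle|\le\frac12$. At the start of the step, $x$ and $x^*$ have components of equal length in the pool and in the kernel. So we may move to $x^*$ and hold it through the step. In the first form it scores zero and ends inside. In the second it ends carrying $z_j$, or outside if $z_j$ is evicted.

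Suppose instead that $x$ carries $v$. We rotate its pool component into $U\cap u^\perp$, a nonzero subspace of $P$. It then continues to carry $v$, or ends outside if $v$ is evicted.

*Scores.* Whenever $x$ follows a vector $v$ in these moves, the reduction scores one quarter of the signed decrease in the level of $v$. Following $v$ until its eviction thus scores one quarter of the sum of its starting level and all later raises by the stream. This is at least $w/4$ if we pick up $v$ in a sweep, or in the step that parks it. It is at least $1/4$ if $v$ is a $z_j$ that is evicted immediately.

*The route.* Start each round inside, and consider its first $w-1$ steps.

Suppose one of them evicts a parked vector that is not high. That vector can be picked up in this round's sweep, or in the step of this round that parks it. Following it scores at least $w/4$.

Otherwise, each of these steps evicts a high vector or one of its own $z_j$. We score at least $1/4$ in every step of the latter kind.

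In all remaining steps, including the last, use the move that scores zero and ends inside. Each high vector is evicted at most once, so the total score is at least
$$\tfrac14\big(R(w-1)-5R\big)\ge Rw/8 .\qquad∎$$

Combining the three lemmas gives a trade-off between the two signs of error.

**Theorem 3.4.** *Let $w\ge12$ be an integer with $sw^2\le\ell$. For every $s$-rule there are a stream $A$ in $\mathbb R^{2\ell}$ and a unit vector $x$ such that*
$$\|Bx\|^2-\|Ax\|^2\ge\frac{sw^2}{6\ell}\|A\|_F^2\qquad\text{or}\qquad\|Ax\|^2-\|Bx\|^2\ge\frac{\|A\|_F^2}{48sw}.$$

*Proof.* By (2), the first case of Lemma 3.2 gives the first inequality. In the other case, Lemmas 3.3 and 3.1 give an underestimate of at least $Rw/8$. Since $R\ge\ell/(2h)$, this is at least $\ell/(16sw)$. Apply (2) again. ∎

**Theorem 3.5.** *For all $\ell\ge2$ and $1\le s\le\ell$,*
$$\varepsilon(s,\ell)\ge\frac1{48\big(12s+(s\ell)^{1/3}\big)} .$$
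*An $s$-rule with $B^TB\preceq A^TA$ on every stream has worst-case error at least $1/(576s)$.*

*Proof.* If $\ell<144s$, feed $\ell$ orthonormal rows. The output has rank less than $\ell$, so its error is at least $1/\ell$, and both claims follow.

Now let $\ell\ge144s$. The second claim is Theorem 3.4 with $w=12$. For the first, take $w=\max\{12,\lceil(\ell/s^2)^{1/3}\rceil\}$. If $w>12$, then $\ell>s^2(w-1)^3\ge sw^2$, so Theorem 3.4 applies in either case. Since $s^2w^3\ge\ell$, both of its alternatives give error at least $1/(48sw)$. Finally, $sw\le12s+(s\ell)^{1/3}$. ∎

Thus error $\varepsilon$ requires $s=\Omega(1/\varepsilon)$ changes or $\ell=\Omega(1/(s\varepsilon^3))$ rows. For constant $s$, this is more than the $O(1/\varepsilon^2)$ rows with which norm sampling achieves expected error $\varepsilon$ [5].

## 4 A Rule That Nearly Matches the Bound

The rule stores $K$ directions in a narrow band of inflated eigenvalues, called the *bin*, and makes SpaceSaving-style transfers out of that band. Before the stream has supplied enough mass to sweep into the bin, the rule abandons it and builds another.

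### 4.1 The Rule

Let $s\ge2$, and set
$$K=\Big\lfloor\frac{(s\ell)^{1/3}}{10\ln^3\ell}\Big\rfloor,\qquad L=\ln^2\ell,\qquad\Gamma=4L^2 .$$
If $K<s$, we use $\alpha$-FD, whose error is at most $1/s\le10\ln^3\ell/(s\ell)^{1/3}$. So assume $K\ge s$. Then $\ell\ge4000\ln^9\ell$, which forces $\ln\ell\ge20$. Moreover,
$$K^2\Gamma^2\le\frac{K^3\Gamma^2}s\le\frac{\ell}{60\ln\ell}.\tag{4}$$

Ignore zero rows. Let $F$ be the least integer power of $\Gamma$ that is at least the mass received so far, including the current row. The rule can compute this mass from traces. An *epoch* is a maximal run of rows with the same $F$. Its parameters are
$$H=\frac F{K\Gamma},\qquad h=\frac HL,\qquad g=\frac H\Gamma=\frac h{4L},\qquad\tau=\frac{4F}\ell .$$
By (4),
$$K\tau\le g\qquad\text{and}\qquad\frac{K\tau}{gs}\le\frac1K.\tag{5}$$

An epoch contains *phases*, which Algorithm 1 opens. A phase closes just before the first row that starts a new epoch or would bring the mass of the phase above $g$. During a phase, the bin consists of the eigenvalues in $[h,h+3g]$, counted with multiplicity.

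> **Algorithm 1: ReduceRank-Bin**
>
> **If no phase is open:** Set $\lambda_\ell$ to zero (a *drop*). Move as many eigenvalues as possible, up to $s-1$, from the interval $(2g,H)$ to $H$ (each is a *lift*). If none remains in that interval, open a phase starting with the next row.
>
> **Else if the bin has $b<K$ members:** Drop $\lambda_\ell$. Add $h$ to each of the next $\min\{s-1,K-b\}$ smallest eigenvalues (each is a *seed*).
>
> **Else:** Let $\theta$ be the smallest member of the bin. Set it to zero and add $\theta$ to $\lambda_\ell$ (a *transfer*).

**Lemma 4.1.** *Let $W$ be the mass received so far.*

*(a) During a phase, all eigenvalues lie in $[0,3g]\cup[h,h+3g]\cup[H,\infty)$. This includes those of $G_{t-1}+\xi a_ta_t^T$ for $0\le\xi\le1$. The transferred values $\theta$ are nondecreasing within the phase and are at most $h+3g/K$.*

*(b) The current epoch has had at most $2W/g$ phases, at most $5KW/g$ seeds and lifts together, and at most $14KW/(gs)$ drops.*

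*(c) At every reduction, the $s$ smallest positive eigenvalues are below $\tau$.*

*Proof.* We use induction on reductions. Assuming (c) for all earlier reductions, we prove (a) and (b) up to the present, and then (c) for the present reduction.

(a) When a phase opens, every eigenvalue is at most $2g$ or at least $H$. Adding $\xi aa^T$ increases the sorted eigenvalues continuously, by $\xi\|a\|^2$ in total. Hence the small eigenvalues stay at most $3g$, unless the rule moves them into the bin.

Consider the sum of $\lambda-h$ over the eigenvalues placed in the bin. Seeds contribute at most $K\tau\le g$, and rows contribute at most $g$. A transfer keeps the number of members fixed and contributes $\lambda_\ell$. Since $G_{t-1}$ has rank less than $\ell$, we have $\lambda_\ell\le\|a_t\|^2$, so transfers also contribute at most $g$.

The sum is thus at most $3g$. No member leaves $[h,h+3g]$, and the smallest of $K$ members is at most $h+3g/K$. Neither rows nor transfers decrease the smallest member.

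(b) Every phase but the last, together with the row that closes it, has mass greater than $g$. These sets of rows are disjoint, and $W>F/\Gamma\ge g$. So there are at most $2W/g$ phases and at most $2KW/g$ seeds.

To count lifts, follow the quantity
$$\sum_{j:\,\lambda_j<H}\min\{(\lambda_j-g)_+,\,g\}$$
from the start of the stream, using the current $g$ and $H$. Rows add at most $W$. Changes in earlier epochs add nothing, since the values they produce are at most $H/\Gamma=g$. In the current epoch, drops and transfers add nothing, a seed adds at most $g$, and a lift subtracts $g$. There are therefore at most $W/g+2KW/g\le3KW/g$ lifts.

Each drop comes with $s-1$ seeds or lifts, except possibly when a phase is opened or a bin is completed. So the number of drops is at most
$$\frac{5KW}{g(s-1)}+\frac{4W}g\le\frac{14KW}{gs}.$$

(c) Follow $N=\sum_j\min\{\lambda_j,\tau\}$ from the start of the stream, using the current $\tau$. Rows add at most $F$. Drops add nothing, and neither do transfers, because $\min\{\cdot,\tau\}$ is subadditive.

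By (b), each epoch has at most $5K^2\Gamma^2$ seeds and lifts. In the epoch with parameter $F\Gamma^{-i}$, each of these adds at most $\min\{\tau,H\Gamma^{-i}\}\le\tau\min\{1,\ell\Gamma^{-i}\}$. Also,
$$\sum_{i\ge0}\min\{1,\ell\Gamma^{-i}\}\le\log_\Gamma\ell+3\le\ln\ell .$$
By (4), $N\le F+5K^2\Gamma^2\tau\ln\ell\le\tau\ell/3$. Hence at least $2\ell/3$ of the $\ell$ positive eigenvalues are below $\tau$. This suffices because $s\le K\le\sqrt\ell$. ∎

### 4.2 Error Analysis

The eigenvectors in the bin rotate as rows arrive. Mass added along one direction is therefore removed along a slightly different one. Within a phase, we control this effect with a potential that has a pole just below the bin. Between phases eigenvalues can cross that pole, so we switch to a potential without one.

The next lemma supplies both potentials and shows that switching costs very little. It is proved in Appendix A.

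**Lemma 4.2.** *Let $L\ge250$, $\sigma\in\{-1,1\}$, $p=0.996$, $X=[0,1/L]\cup[L,\infty)$, and $J=[1,1+1/L]$. There are functions $\varphi$ on $[0,\infty)$ and $\psi_\theta$ on $[0,\infty)\setminus\{p\}$, for $\theta\in J$, with these properties.*

1. *If $G\succeq0$, then $\varphi(G+aa^T)\succeq\varphi(G)$. The same holds for $\psi_\theta$ if $p$ is not an eigenvalue of $G+\xi aa^T$ for any $\xi\in[0,1]$.*
2. *$0\le\varphi\le4L+1$, and $\varphi(L)-\varphi(\lambda)\ge L-\lambda$ for $0\le\lambda\le L$.*
3. *Both $\varphi(\mu)$ and $\psi_\theta(\mu)$ lie in $[0,5\mu]$ for $0\le\mu\le1/L$.*
4. *$\psi_\theta(\theta)=\sigma\theta$, and $\psi_\theta(\theta+\mu)-\psi_\theta(\mu)\ge\sigma\theta$ whenever $\mu\ge0$ and $\theta+\mu\in J$.*
5. *$|\psi_\theta-\psi_{\theta'}|\le1500|\theta-\theta'|$ on $X\cup J$.*
6. *$|\psi_1-\varphi|\le e^{-\sqrt L}$ on $X$, and $\psi_1\le\varphi$ on $J$.*

**Lemma 4.3.** *An epoch changes $A^TA-B^TB$ by a matrix of norm $O(W/K)$, where $W$ is the mass received by the end of that epoch.*

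*Proof.* Rescale so that $h=1$. Then $H=L$ and $g=1/(4L)$. By Lemma 4.1(a), the spectrum stays in $X\cup J$ during phases.

Let $E$ be the change in $A^TA-B^TB$ since the epoch began. Fix a unit vector $x$ and a sign $\sigma$, and consider
$$\Pi=x^T\big(\Psi(G)+\sigma E\big)x .$$
Outside phases, $\Psi=\varphi$. During a phase, $\Psi=\psi_\theta$, where $\theta$ starts at $1$ and is updated just before each transfer to the value transferred. Any phase still open at the end of the stream is closed there.

Adding a row leaves $E$ unchanged, so by Property 1 it does not decrease $\Pi$. Changing the level of an eigenvector $v$ from $\lambda$ to $\lambda'$ changes $\Pi$ by
$$\langle x,v\rangle^2\big[\Psi(\lambda')-\Psi(\lambda)-\sigma(\lambda'-\lambda)\big].\tag{6}$$
This is nonnegative for a lift, by Property 2. It is nonnegative for a seed and for both halves of a transfer, by Property 4 and $\Psi(0)=0$. For a drop it is at least $-6\tau$, by Property 3. By Lemma 4.1(b) and (5), all drops together cost at most $84W/K$.

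It remains to count the changes of $\Psi$. A phase opens with its spectrum in $X$, so passing from $\varphi$ to $\psi_1$ costs at most $e^{-\sqrt L}=1/\ell$. The updates of $\theta$, and its return to $1$ when the phase closes, cost at most $2\cdot1500\cdot3g/K$ in total. Passing from $\psi_1$ back to $\varphi$ costs at most $1/\ell$.

By (4), $1/\ell\le g/K$. Each phase therefore costs $O(g/K)$, and all phases together cost $O(W/K)$.

At both ends of the epoch, $0\le x^T\varphi(G)x\le5H\le5W/K$. It follows that $\sigma x^TEx\ge-O(W/K)$. The constants are absolute, and $x$ and $\sigma$ were arbitrary. ∎

**Theorem 4.4.** *For all $2\le s\le\ell$ there is an $s$-rule which, on every stream and in every dimension, satisfies*
$$\textsf{cov-err}(A,B)=O\Big(\min\Big\{\frac1s,\ \frac{\log^3\ell}{(s\ell)^{1/3}}\Big\}\Big).$$

*Proof.* The first bound is attained by $\alpha$-FD, as is the second when $K<s$. Otherwise, sum Lemma 4.3 over the epochs. The last has $W=\|A\|_F^2$. The earlier values of $W$ are bounded by distinct powers of $\Gamma$ below $\|A\|_F^2$, so they sum to at most $2\|A\|_F^2$. Algorithm 1 thus has error $O(1/K)$. Use whichever rule has the smaller bound. ∎

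Together with Theorem 3.5, this determines $\varepsilon(s,\ell)$ within a factor $O(\log^3\ell)$ for all $s\ge2$. Setting $s=2$ gives $\varepsilon(2,\ell)=\ell^{-1/3+o(1)}$. Setting $s\ge\sqrt\ell$ gives $\varepsilon(s,\ell)=\Theta(1/s)$.

## 5 Discussion

**Light rows.** Proposition 2.1 uses rows whose mass is comparable to the smallest retained eigenvalue. SSD behaves well when rows are much lighter than that, which is consistent with the small errors measured in [4].

**Proposition 5.1.** *Suppose every row in some stretch of the stream satisfies $0<\|a_t\|^2\le\lambda_{\ell-1}(G_{t-1})/250$. Under SSD, this stretch changes $A^TA-B^TB$ by a matrix of norm $O(\|A\|_F^2/\ell)$.*

*Proof.* Take $\psi=\psi_1$ with $L=250$, and define $\Pi$ as above with $\Psi(\lambda)=\theta\psi(\lambda/\theta)$. Use $\theta=\lambda_{\ell-1}(G_{t-1})$ while adding row $t$, and $\theta=\lambda_{\ell-1}(C_t)$ for its reduction. Then $\theta$ never decreases. It is at most $\|A\|_F^2/(\ell-1)$, because SSD preserves the trace.

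The spectrum divided by $\theta$ always lies in $Y=[0,1/250]\cup[1,\infty)$, including while $\theta$ moves between these values. By Properties 1 and 4 and by (6), neither rows nor reductions decrease $\Pi$.

The formula for $\psi$ in Appendix A shows that $\psi(y)$ and $\psi(y)-y\psi'(y)$ are bounded on $Y$ by absolute constants. Hence $|\Psi|=O(\theta)$, and increasing $\theta$ by $\delta$ changes $\Pi$ by $O(\delta)$. The claim follows as in Lemma 4.3. ∎

**What remains open.** For $2\le s<\sqrt\ell$, our bounds differ by a factor of up to $O(\log^3\ell)$. Algorithm 1 identifies the correct exponent, but its constants make it impractical. The lower bound does not cover rules that are randomized, inspect singular vectors, or postprocess the output. Nor does it cover rules that also act when the rank is below $\ell$. We do not know whether that last freedom alone changes the exponent.

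## Appendix A: Construction of the Potentials

We prove Lemma 4.2.

**The potential with a pole.** Let $\rho(c)=c/(1+c)^3$. Both $\rho(c)$ and $\rho(c)/c$ have integral $1/2$ over $(0,\infty)$. Define
$$f(\lambda)=\frac{4L\lambda}{\lambda+L}+\int_0^\infty\frac{\lambda}{\lambda+c}\,\rho(c)\,dc,\qquad r(\lambda)=\frac\lambda{p-\lambda},$$
$$b_\theta=\Big(\frac{f(\theta)}\theta-\sigma\Big)(\theta-p),\qquad\psi_\theta=f+b_\theta r .$$
The function $f$ is increasing, and $f(\lambda)\le4.5\lambda$. For $\theta\in J$ we have $f(\theta)\ge3\theta$ and $0.004\le\theta-p\le0.008$. Therefore
$$0.008\le b_\theta\le0.044,\qquad b_1\le0.022 .$$

For $0\le\mu\le1/L$, this gives $0\le\psi_\theta(\mu)\le4.5\mu+0.044\mu/0.992\le5\mu$. That is Property 3 for $\psi_\theta$.

The choice of $b_\theta$ gives $\psi_\theta(\theta)=\sigma\theta$. On $J$,
$$\psi_\theta'(\lambda)\ge\frac{b_\theta\,p}{(\lambda-p)^2}\ge\frac{p}{0.008}>5 .$$
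So $\psi_\theta(\theta+\mu)\ge\sigma\theta+5\mu\ge\sigma\theta+\psi_\theta(\mu)$, which is Property 4.

The derivative of $f(\theta)/\theta$ has absolute value at most $1$ on $J$, so $|db_\theta/d\theta|\le6$. Also, $|r|\le250$ on $J$ and $|r|\le2$ on $X$. Property 5 follows.

**Removing the pole.** On $\Omega=\mathbb C\setminus(-\infty,0]$, with the principal square root, put
$$\zeta(z)=\sqrt z+\frac1{\sqrt z},\qquad Q(z)=\frac{e^{-\zeta(z)}}{(2+\zeta(z))^2},\qquad D(z)=\frac{1-Q(z)/Q(p)}{p-z}.$$
Since $\operatorname{Re}\zeta\ge0$, the function $Q$ is analytic and bounded on $\Omega$. Direct evaluation gives $Q(p)>0.0084$. On the two sides of the cut, $\zeta(-c\pm i0)=\pm i(\sqrt c-1/\sqrt c)$, and so
$$|Q(-c\pm i0)|=\frac c{(1+c)^2}.$$

The singularity of $D$ at $p$ is removable. Moreover, $D$ is bounded near $0$, is $O(1/|z|)$ at infinity, and has complex conjugate boundary values on the two sides of the cut. Cauchy's formula on a keyhole contour gives, for $\lambda>0$,
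$$D(\lambda)=\int_0^\infty\frac{\kappa(c)}{\lambda+c}\,dc,\qquad\kappa(c)=\frac{\operatorname{Im}Q(-c+i0)}{\pi\,Q(p)\,(p+c)} .$$
Using $p+c\ge p(1+c)$, we get $|\kappa|\le\rho/(\pi pQ(p))\le40\rho$.

Now define $\varphi(0)=0$ and
$$\varphi(\lambda)=f(\lambda)+b_1\lambda D(\lambda)=\frac{4L\lambda}{\lambda+L}+\int_0^\infty\frac\lambda{\lambda+c}\,\big(\rho(c)+b_1\kappa(c)\big)\,dc .$$
Since $40b_1<1$, the density $\rho+b_1\kappa$ lies between $0$ and $2\rho$. Hence $0\le\varphi(\lambda)\le\min\{5\lambda,\,4L+1\}$. The first term has derivative at least $1$ on $[0,L]$, and the integral is nondecreasing. This proves Property 2 and completes Property 3.

By construction, $\psi_1-\varphi=b_1rQ/Q(p)$. This is negative on $J$, where $r<0<Q$. On $X\setminus\{0\}$ we have $\zeta\ge\sqrt L\ge2$, so
$$|\psi_1-\varphi|\le\frac{0.022\cdot2}{0.0084}\cdot\frac{e^{-\sqrt L}}{16}\le e^{-\sqrt L}.$$
Both functions vanish at $0$. This proves Property 6.

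**Monotonicity.** Up to an additive constant, $\lambda/(\lambda+c)$ is a positive multiple of $1/(q-\lambda)$ with $q=-c$. The same is true of $r$ with $q=p$. Put $G_\xi=G+\xi aa^T$. Whenever $q$ is not an eigenvalue of $G_\xi$,
$$\frac d{d\xi}(qI-G_\xi)^{-1}=(qI-G_\xi)^{-1}aa^T(qI-G_\xi)^{-1}\succeq0 .$$
Both $\varphi$ and $\psi_\theta$ are nonnegative combinations of these functions, and $\varphi$ uses only negative $q$. Integrating over $\xi\in[0,1]$ gives Property 1. ∎
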